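# Joint Maximum Likelihood Estimation of Variance and Scales for Dynamical Generalized Wendland Covariances under Fixed-Domain Asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Gaussian field with a dynamical generalized Wendland ($\mathcal{DGW}$) covariance and known shape parameters is observed at $n$ sites and $m$ times that fill a bounded domain. Faouzi, Porcu and Bevilacqua (2022) studied the maximum likelihood estimator of a microergodic parameter $\psi$ with the spatial and temporal scales held fixed. They left open the case of estimated scales, which we treat with the scales ranging over a compact set.

Under the shape conditions of that paper, the estimators of the variance and of both scales are strongly consistent in every dimension $d$, provided $\log(nm)=o(\min(n,m))$. If $d\le3$, the temporal exponent $\delta$ exceeds $1/2$, and $n,m$ are bounded by powers of each other, the estimator of $\psi$ has the same normal limit as with known scales. For a larger Wendland exponent we obtain the joint limit law, with rates $\sqrt{nm}$, $\sqrt m$ and $\sqrt n$. Under further design and shape conditions we also cover $d\ge4$ and $\delta\le1/2$, and find that estimating the scales inflates the variance for $\psi$ exactly when $d\ge5$ or $\delta<1/2$. Finally, the limit theorem previously stated for arbitrary fixed scales is shown to need a centering term.

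**Key words and phrases:** Compact support, fixed-domain asymptotics, maximum likelihood, microergodic parameter, nonseparable covariance.

## 1. Introduction

### 1.1. Context

This paper concerns maximum likelihood (ML) estimation for a Gaussian field observed repeatedly at a set of sites, when sites and times both become dense in a bounded region.

For the spatial Matérn model with $d\le3$, only one combination of variance and range can be estimated consistently (Zhang (2004)). Its ML estimator is asymptotically normal, whether the range is fixed (Wang and Loh (2011)) or estimated (Kaufman and Shaby (2013)). Bevilacqua et al. (2019) give analogous results for the generalized Wendland class. For $d\ge5$, the Matérn variance and range can be separated (Anderes (2010)). Simas and Wallin (2026) and Castruccio (2026) have recently developed likelihood theories for whole classes of spectral densities. Both require the same power decay in all directions, which fails for the model considered here.

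Separable covariances behave differently. For the Ornstein–Uhlenbeck sheet on a lattice, Ying (1993) showed that all ML estimators are consistent and asymptotically normal, and van der Vaart (1996) proved their efficiency. Loh (2005) studied a smoother separable model.

In the nonseparable space-time setting, Ip and Li (2017) considered a Matérn-type family. Faouzi, Porcu and Bevilacqua (2022), hereafter FPB, considered the $\mathcal{DGW}$ family of Porcu, Bevilacqua and Genton (2020); see Faouzi, Furrer and Porcu (2023) for a tapered version. Write $\sigma^2$ for the variance, $\beta$ and $\gamma$ for the spatial and temporal scales, and
$$\psi=\sigma^2/(\beta^{2\kappa+1}\gamma^\delta).$$
Theorem 3 of FPB states that, for $d=1,2$ and arbitrary fixed scales, the ML estimator $\tilde\psi$ is strongly consistent and $\sqrt{nm}(\tilde\psi-\psi_0)\to\mathcal N(0,2\psi_0^2)$. The case of estimated scales was left open, because the monotonicity argument of Kaufman and Shaby (2013) was unavailable. FPB also assert that $\sigma^2$, $\beta$ and $\gamma$ cannot be estimated consistently.

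### 1.2. Our contribution

We analyze the joint ML estimator without using monotonicity.

Theorem 3 holds under the shape conditions of FPB and mild conditions on the relative growth of $n$ and $m$. It gives strong consistency of all three estimators in every dimension. For $d\le3$ and $\delta>1/2$, it also gives the limit $\mathcal N(0,2\psi_0^2)$ with estimated scales. Theorem 4 gives the joint limit law when the Wendland exponent is larger, with extra conditions if $d\ge4$ or $\delta\le1/2$.

Two statements of FPB need correction. The three parameters are consistently estimable, and the limit theorem for arbitrary fixed scales is false without a centering term (Theorem 5).

The resulting picture is the one Ying (1993) found for a separable Markov field, although our model is neither separable nor Markov. The first step is to show that the $\mathcal{DGW}$ covariance is separable up to a remainder that is smoother in both space and time. (Leonenko et al. (2026) use another notion of asymptotic separability to study functionals of Gneiting-type fields.) The second step controls the moving edge of the support, whose position depends on both scales.

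Section 2 defines the model, and Section 3 gives the analytic results. Sections 4 and 5 treat estimated and fixed scales, respectively, and Section 6 concludes. All proofs are in the Supplementary Material that follows.

## 2. Background Material

### 2.1. Preliminaries and notation

Let $D\subset\mathbb R^d$ be compact with nonempty interior, and let $\mathcal T$ be a compact interval of positive length. The vector $\boldsymbol Z$ contains the values of a zero mean Gaussian field on $S\times T$, where $S\subset D$ has $n$ points and $T\subset\mathcal T$ has $m$ points. Put
$$N=nm,\qquad k=\min(n,m).$$
Limits are taken along a sequence of designs, with $N$ strictly increasing, in which $S$ and $T$ become dense in $D$ and $\mathcal T$. The designs need not be nested or evenly spaced. Inequalities hold for all sufficiently late designs, with positive constants $c,C$ independent of $n$, $m$ and the parameter value being fitted.

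A kernel and its matrix on the design share one symbol. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\preceq$ for the positive semidefinite order. For matrices, $A\asymp B$ means $cB\preceq A\preceq CB$. Let $\langle x\rangle=(1+|x|^2)^{1/2}$.

We call $f$, which may be signed, the spectral density of the kernel $\int e^{i\omega\cdot x}f(\omega)\,d\omega$. The quadratic form of this kernel is $\int|\sum_jc_je^{i\omega\cdot x_j}|^2f(\omega)\,d\omega$. Hence inequalities between spectral densities pass to matrices.

### 2.2. The $\mathcal{DGW}$ family of space-time covariance functions

For $\kappa\ge0$, the generalized Wendland correlation is
$$\phi(r)=c_\phi\int_r^1(u^2-r^2)^\kappa(1-u)^{\mu-1}\,du,\qquad 0\le r\le1,$$
with $\phi(0)=1$ and $\phi(r)=0$ for $r>1$. Let $h(t)=(1+|t|^\delta)^{-1}$, where $0<\delta<2$. The $\mathcal{DGW}$ covariance at distance $r$ and time lag $t$ is
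$$K(r,t)=\sigma^2h(t/\gamma)^\lambda\,\phi\!\left(\frac r{\beta h(t/\gamma)}\right).\tag{2.1}$$
As in FPB, the shape parameters $\kappa,\mu,\delta,\lambda$ are known. Put
$$\eta=\frac{d+1}2+\kappa,\qquad p=\mu-\eta,\qquad a=\lambda-2\kappa-1.$$
The following condition is assumed throughout.

**(A)** We have $p>1+\delta$, and (2.1) is positive definite on $\mathbb R^d\times\mathbb R$ when $\lambda$ is replaced by some $\lambda_*<\lambda$.

Let $\kappa_1(\delta)$ be Kuttner's function, so that $(1-|t|^\delta)_+^\alpha$ is positive definite exactly when $\alpha\ge\kappa_1(\delta)$. It satisfies $\delta\le\kappa_1(\delta)<\infty$; see Gneiting, Konis and Richards (2001). FPB require $p>1+\kappa_1(\delta)$ and take the model to be valid on an open range of $\lambda$, so (A) covers their setting. Section A verifies (A) directly when $p>1+\kappa_1(\delta)$ and $a>\eta$.

We use logarithmic parameters $\vartheta=(\log\beta,\log\gamma)$ and $\theta=(\log\psi,\vartheta)$. The symbols $\partial_\psi,\partial_\beta,\partial_\gamma$ denote derivatives in these coordinates. The vector $\vartheta$ ranges over a compact rectangle $\mathcal B$ whose interior contains the true value $\vartheta_0$. We write
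$$K=\psi G_\vartheta,\qquad \Delta=\theta-\theta_0=(\Delta_\psi,\Delta_\beta,\Delta_\gamma)^\top.$$
The covariance matrix is $\Sigma_\theta=\psi G_\vartheta$, and the subscript $0$ marks true values.

For $\rho,\nu\ge0$, let $U_\rho$ be the matrix on $S$ with spectral density $\langle\omega\rangle^{-2\eta-\rho}$. Let $V_\nu$ be the matrix on $T$ with spectral density $\langle\tau\rangle^{-1-\delta-\nu}$. We write
$$E=\mathcal O(\rho,\nu)\quad\text{if}\quad -C\,U_\rho\otimes V_\nu\preceq E\preceq C\,U_\rho\otimes V_\nu .$$

## 3. Preliminary Results

### 3.1. A separable approximation and its spectral tails

Put $g(r)=\lambda\phi(r)-r\phi'(r)$, and define
$$M_\beta(r)=\frac{\beta^{2\kappa+1}}a\,g(r/\beta),\qquad L_\gamma(t)=\gamma^\delta h(t/\gamma)^a,\qquad R_\vartheta=G_\vartheta-M_\beta\otimes L_\gamma .$$
Note that $M_\beta$ and $L_\gamma$ are not the margins of (2.1).

Fix an even $\chi\in C_c^\infty(\mathbb R)$ equal to one on $\mathcal T-\mathcal T$. Multiplication by $\chi(t)$ changes no matrix on the design. Let $f_M,f_L,f_R$ be the spectral densities of $M_\beta$, $\chi L_\gamma$ and $\chi R_\vartheta$. Let $\|\cdot\|_{C^\iota}$ be the Hölder norm in $\vartheta\in\mathcal B$, at a fixed frequency.

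**Theorem 1.** *Under (A), we have $a>0$, and the following hold.*

1. *$M_\beta\asymp U_0$, $L_\gamma\asymp V_0$ and $G_\vartheta\asymp U_0\otimes V_0$.*

2. *There is $c_0>0$ such that, for $0\le\iota\le2$, $0\le\nu\le\delta$ and $q>\max(1+\delta+\nu,\,1+\nu/\delta)$,*
$$\|f_M-c_0\langle\omega\rangle^{-2\eta}\|_{C^\iota}\le C\langle\omega\rangle^{-2\eta}\big(\langle\omega\rangle^{-2}+\langle\omega\rangle^{1+\iota-p}\big),\tag{3.1}$$
$$|f_L|\le C\langle\tau\rangle^{-1-\delta},\qquad\|\partial_\gamma f_L\|_{C^1}\le C\langle\tau\rangle^{-1-2\delta},\tag{3.2}$$
$$\|f_R\|_{C^\iota}\le C\langle\omega\rangle^{-2\eta}\langle\tau\rangle^{-1-\delta-\nu}\big(\langle\omega\rangle^{-2}+\langle\omega\rangle^{q+\iota-p}\big).\tag{3.3}$$

3. *There are $r_0>0$ and kernels $M^\circ_\beta,R^\circ_\vartheta$ that agree with $M_\beta,R_\vartheta$ for $r<r_0$ and $t\in\mathcal T-\mathcal T$, and that satisfy (3.1) and (3.3) without the terms involving $p$.*

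Since $p>1+\delta$, taking $\iota$ and $\nu$ small gives an $\epsilon_0\in(0,1/4)$ such that
$$G_\vartheta-G_{\vartheta'}=|\vartheta-\vartheta'|^{\epsilon_0}\mathcal O(0,0),\qquad R_\vartheta=\mathcal O(\epsilon_0,\epsilon_0),\qquad G_\vartheta=c_0U_0\otimes L_\gamma+\mathcal O(\epsilon_0,0).\tag{3.4}$$

### 3.2. Distances between covariance matrices

Let $\Theta$ be the product of $\mathcal B$ and a compact interval centered at $\log\psi_0$. Put
$$Y_\theta=\Sigma_0^{-1/2}\Sigma_\theta\Sigma_0^{-1/2}-I.$$

**Theorem 2.** *Under (A), the following hold uniformly over $\theta\in\Theta$.*

1. *$\sqrt k\,|\Delta|\le C\|Y_\theta\|_F$.*

2. *If $d\le3$ and $\delta>1/2$, there is $\epsilon=\epsilon(d,\delta,p)\in(0,1/2)$ such that*
$$\sqrt N|\Delta_\psi|+\sqrt m|\Delta_\beta|+\sqrt n|\Delta_\gamma|\le C\|Y_\theta\|_F,\tag{3.5}$$
$$|\operatorname{tr}Y_\theta-N(\psi/\psi_0-1)|\le Ck^{-\epsilon}\sqrt N\,\|Y_\theta\|_F.\tag{3.6}$$

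The expansion in Theorem 1 of FPB describes the spectral density when both frequencies are large, and its leading term identifies only $\psi$. The information on the scales in Theorem 2 comes from the regions where one frequency stays bounded.

## 4. Joint ML for the $\mathcal{DGW}$ Class

Up to a constant, the log-likelihood is $\ell(\theta)=-\frac12\log\det\Sigma_\theta-\frac12\boldsymbol Z^\top\Sigma_\theta^{-1}\boldsymbol Z$. For fixed $\vartheta$, it is maximized at
$$\tilde\psi(\vartheta)=\boldsymbol Z^\top G_\vartheta^{-1}\boldsymbol Z/N,$$
which is the estimator of FPB. Let $\hat\theta$ be any measurable maximizer of $\ell$ over $\mathbb R\times\mathcal B$. It defines $\hat\psi,\hat\beta,\hat\gamma,\hat\sigma^2$ and $\hat\Delta=\hat\theta-\theta_0$.

**Theorem 3.** *Assume (A).*

1. *For every $d\ge1$ and $\delta\in(0,2)$, we have $|\hat\Delta|\le C\sqrt{\log N/k}$ with probability at least $1-CN^{-2}$. If $\log N=o(k)$, then*
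$$(\hat\sigma^2,\hat\beta,\hat\gamma)\xrightarrow{a.s.}(\sigma_0^2,\beta_0,\gamma_0).$$

2. *Let $d\le3$ and $\delta>1/2$, and let $\epsilon$ be as in Theorem 2. With probability at least $1-CN^{-2}$,*
$$|\hat\beta-\beta_0|\le C\sqrt{\frac{\log N}m},\qquad|\hat\gamma-\gamma_0|\le C\sqrt{\frac{\log N}n},\qquad\sqrt N\,|\hat\psi-\tilde\psi(\vartheta_0)|\le C\frac{\sqrt{\log N}}{k^\epsilon}.$$
*If $\log N=o(k^{2\epsilon})$, in particular if $n$ and $m$ are bounded by powers of each other, then*
$$\sqrt{nm}\left(\frac{\hat\sigma^2}{\hat\beta^{2\kappa+1}\hat\gamma^\delta}-\psi_0\right)\xrightarrow{\mathcal D}\mathcal N(0,2\psi_0^2).$$

Point 1, applied with $n=m$, shows that distinct triples $(\sigma^2,\beta,\gamma)$ give orthogonal Gaussian measures on $D\times\mathcal T$.

To state the joint law, define, at the true parameter,
$$A_S=M_\beta^{-1/2}(\partial_\beta M_\beta)M_\beta^{-1/2},\qquad\bar a_S=\frac{\operatorname{tr}A_S}n,\qquad J_S=\tfrac12\|A_S-\bar a_SI\|_F^2 .$$
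Define $A_T,\bar a_T,J_T$ in the same way from $L_\gamma$, $\partial_\gamma$ and $m$. The quantity $\frac12\|A_S\|_F^2$ is the Fisher information for $\log\beta$ in the purely spatial model $M_\beta$. Let $J_D$ be its supremum over finite sets $S\subset D$, and define $J_{\mathcal T}$ analogously.

**Theorem 4.** *Assume (A) and $p>\max\{3,\ 2+\delta+\min(d,4)/2\}$. Assume further that:*

- *if $d\ge4$, then $\lambda\ne2\kappa+3$ and the sites are at least $cn^{-1/d}$ apart;*
- *if $\delta\le1/2$, then the times are at least $c/m$ apart;*
- *in either of these two cases, $\log N=o(k)$.*

*Then*
$$\Big(\sqrt{N/2}\,(\hat\Delta_\psi+\bar a_S\hat\Delta_\beta+\bar a_T\hat\Delta_\gamma),\ \sqrt{mJ_S}\,\hat\Delta_\beta,\ \sqrt{nJ_T}\,\hat\Delta_\gamma\Big)\xrightarrow{\mathcal D}\mathcal N(0,I_3).\tag{4.1}$$
*Moreover:*

1. *If $d\le3$ and $\delta>1/2$, then $J_D,J_{\mathcal T}\in(0,\infty)$ and, with no restriction on the relative growth of $n$ and $m$,*
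$$\left(\sqrt{nm}\,\frac{\hat\psi-\psi_0}{\psi_0},\ \sqrt m\,\frac{\hat\beta-\beta_0}{\beta_0},\ \sqrt n\,\frac{\hat\gamma-\gamma_0}{\gamma_0}\right)\xrightarrow{\mathcal D}\mathcal N\big(0,\operatorname{diag}(2,J_D^{-1},J_{\mathcal T}^{-1})\big).$$

2. *In all cases, $\sqrt{N/w_N}\,(\hat\psi/\psi_0-1)\xrightarrow{\mathcal D}\mathcal N(0,1)$, where*
$$w_N=2+n\bar a_S^2/J_S+m\bar a_T^2/J_T$$
*is bounded. If $d\le4$ and $\delta\ge1/2$, then $w_N\to2$. Otherwise, $\liminf w_N>2$.*

In Point 1, the precision of the spatial scale is governed by the number of times, and that of the temporal scale by the number of sites.

## 5. Estimation with Fixed Scales

We return to the estimator of FPB. Put
$$b_N(\vartheta,\vartheta_0)=N^{-1/2}\{\operatorname{tr}(G_\vartheta^{-1}G_{\vartheta_0})-N\}.$$

**Theorem 5.** *Assume (A), and fix $\vartheta$.*

1. *For every $d$ and $\delta$, we have $\tilde\psi(\vartheta)\to\psi_0$ almost surely, and*
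$$\sqrt N\{\tilde\psi(\vartheta)/\psi_0-1\}-b_N(\vartheta,\vartheta_0)\xrightarrow{\mathcal D}\mathcal N(0,2).$$

2. *If $d\le3$ and $\delta>1/2$, then*
$$b_N(\vartheta,\vartheta_0)+b_N(\vartheta_0,\vartheta)\ge c\big(\sqrt{m/n}\,\Delta_\beta^2+\sqrt{n/m}\,\Delta_\gamma^2\big)\ge2c\,|\Delta_\beta\Delta_\gamma|.$$

Thus the consistency part of Theorem 3 of FPB holds in all dimensions, whereas its uncentered limit holds if and only if $b_N\to0$. Suppose that $d\le3$, $\delta>1/2$, $\beta\ne\beta_0$ and $\gamma\ne\gamma_0$. Along every sequence of designs, the uncentered limit then fails either for this pair or for the pair with true and working values exchanged.

## 6. Conclusion

For the $\mathcal{DGW}$ model there is a practical reason to estimate the scales. Under the conditions of Theorem 3, Point 2, estimating them costs nothing asymptotically for $\psi$, while fixing them at wrong values can invalidate confidence intervals.

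Our results assume known shape parameters and a complete product design. For values of $p$ below the threshold of Theorem 4, we have not determined the joint limit law, nor whether the growth conditions of Theorem 3 are necessary. The prediction results of FPB are not examined here.

## Supplementary Material

### A. Auxiliary results

Let $\hat\phi(|\omega|)$ be the spectral density of $\phi$ on $\mathbb R^d$, and let $\mathsf D=x\,d/dx$.

**Lemma 1.** *We have $\hat\phi(x)=c_0x^{-2\eta}F(x)$, with $F(x)\asymp\min(x^{2\eta},1)$ and $|\mathsf DF|\le CF$. Furthermore, $F=1+F_a+F_o$, where $F_o(x)=\Re\{e^{ix}b(x)\}$ and, as $x\to\infty$,*
$$F_a(x)\sim-c_2x^{-2}+c_4x^{-4}-\cdots,\qquad b(x)\sim x^{-p}(b_0+b_1x^{-1}+\cdots),$$
*with $c_2=\eta(\mu-1)(\mu-2)>0$. Both expansions can be differentiated termwise. In particular, for $x$ bounded away from zero and each $j\ge0$,*
$$|\mathsf D^jF_a|\le Cx^{-2},\qquad|\mathsf D^jF_o|\le Cx^{j-p}.\tag{A.1}$$

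*Proof.* For $\mu\ge\eta$, the function $\hat\phi$ is nonnegative and is a positive multiple of ${}_1F_2(\eta;\eta+\frac\mu2,\eta+\frac{\mu+1}2;-x^2/4)$ (Bevilacqua et al. (2019), Section 2). Let $H_\mu(x)$ be this hypergeometric function multiplied by $x^{2\eta+\mu-1}/\Gamma(2\eta+\mu)$. Set $F=\Gamma(\mu)x^{1-\mu}H_\mu$.

Termwise integration shows that $H_\mu$ has Laplace transform $\zeta^{-\mu}(1+\zeta^2)^{-\eta}$; compare Fields and Ismail (1975). Therefore
$$H_\mu(x)=\frac1{\Gamma(p)}\int_0^x(x-u)^{p-1}H_\eta(u)\,du>0,\qquad x>0.\tag{A.2}$$

Now invert the Laplace transform, deforming the contour into loops around the horizontal cuts that run left from $0$, $i$ and $-i$. Apply Watson's lemma for loop integrals (Olver (1974), Chapter 4). The loop at $0$ has the expansion $\sum_j\binom{-\eta}jx^{\mu-2j-1}/\Gamma(\mu-2j)$. The loops at $\pm i$ equal $e^{\pm ix}$ times functions with expansions in $x^{\eta-1},x^{\eta-2},\dots$. The derivatives of these three functions are loop integrals of the same type, so the expansions can be differentiated.

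The first two bounds follow from (A.1), (A.2), $p>1$ and the smoothness of $\hat\phi$, with $\hat\phi(0)>0$. ∎

With $z=|\omega|$ and $h=h(t/\gamma)$, the spatial spectral density of $G_\vartheta(\cdot,t)$ is
$$\hat G(z,t)=c_0\gamma^\delta z^{-2\eta}h^aF(\beta zh).\tag{A.3}$$
By (A.2), as a function of $t$ this is a positive multiple of
$$h^{a-\eta}\int_0^{\beta z}\big(\beta z-u-u|t/\gamma|^\delta\big)_+^{p-1}H_\eta(u)\,du.$$
It is positive definite if $a\ge\eta$ and $p-1\ge\kappa_1(\delta)$. This scale-mixture argument, of the kind used by Porcu, Bevilacqua and Genton (2020), proves the sufficient condition for (A) given in Section 2.2.

Let $[-\ell_0,\ell_0]$ contain the support of $\chi$.

**Lemma 2.** *Let $X\ge1$, and suppose $|\Phi^{(j)}|\le X^j$ on $[0,\ell_0^\delta]$ for $0\le j\le6$. For $\nu$ and $q$ as in Theorem 1, the spectral density of $\chi(t)\{\Phi(|t|^\delta)-\Phi'(0)|t|^\delta\}$ is bounded in modulus by $CX^q\langle\tau\rangle^{-1-\delta-\nu}$.*

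*Proof.* Put $b=\delta+\nu$, so that $1\le b/\delta\le2$ and $1+b<6$. Subtract $\Phi(0)\chi$, whose spectral density decays rapidly. Use a smooth dyadic partition of unity to split the rest into pieces supported on $|t|\asymp l=2^{-j}\ell_0$. Put $u=Xl^\delta$.

Suppose a piece is bounded by $A$, and its sixth derivative by $A(W/l)^6$. Integration by parts bounds its spectral density by
$$CAl\min\{1,(W/(l|\tau|))^6\}.$$

For $u\le1$, Taylor's formula allows $A=Cu^2$ and $W=1$. For $u>1$, the terms $\Phi(0)+\Phi'(0)|t|^\delta$ allow $A=Cu$ and $W=1$. In both cases $A\le Cu^{b/\delta}$, so these contributions total at most
$$CX^{b/\delta}\sum_ll^{1+b}\min\{1,(l|\tau|)^{-6}\}\le CX^{b/\delta}\langle\tau\rangle^{-1-b}.$$

There remain $O(\log 2X)$ pieces of $\Phi(|t|^\delta)$ with $u>1$. For them $A=C$ and $W=u$, so each contributes at most $Cu^{1+b}l^{-b}\langle\tau\rangle^{-1-b}$. The factor $u^{1+b}l^{-b}$ is monotone in $l\in[X^{-1/\delta},\ell_0]$, hence at most $C\max(X^{b/\delta},X^{1+b})$. The strict inequality on $q$ absorbs the logarithm. ∎

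The same dyadic sum shows that, for a fixed smooth $\Phi$ and $0<b<5$,
$$\chi(t)|t|^b\Phi(|t|^\delta)\ \text{ has spectral density }\ O(\langle\tau\rangle^{-1-b}).\tag{A.4}$$

The next lemma is a form of the classical estimate for Sobolev embeddings. Related design-free information bounds appear in Castruccio (2026).

**Lemma 3.** *For any finite $S\subset D$ and $T\subset\mathcal T$, the $j$th largest eigenvalues of $U_0^{-1}U_\rho$ and $V_0^{-1}V_\nu$ are at most $Cj^{-\rho/d}$ and $Cj^{-\nu}$. Under the respective separation conditions of Theorem 4, they are also at least $cj^{-\rho/d}$ and $cj^{-\nu}$.*

*Proof.* We treat $U$; the proof for $V$ is the same. Up to a constant, the quadratic form of $U_\rho$ is the squared $H^{-\eta-\rho/2}(\mathbb R^d)$ norm of the measure with masses $c_i$ at the sites $\boldsymbol s_i$. For measures supported in $D$, this norm is equivalent to the periodic Sobolev norm on a larger cube. If all Fourier coefficients of order at most $W$ vanish, the ratio of the forms $U_\rho$ and $U_0$ is therefore at most $CW^{-\rho}$. This imposes $O(W^d)$ linear conditions, and the min–max principle gives the upper bound.

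For the lower bound, take $r=c'j^{-1/d}$ with $c'$ small. By a volume count, a maximal $r$-separated subset of $S$ has at least $j$ points. Let $P(\omega)=\sum c_ie^{i\omega\cdot\boldsymbol s_i}$ involve only these points.

The multidimensional Ingham inequality (Komornik and Loreti (2005)) gives a constant $C_d$ such that $\int_B|P|^2\asymp r^{-d}\sum|c_i|^2$ for every ball $B$ of radius $C_d/r$. Covering the complement of the central ball by such balls, we get
$$\int_{|\omega|>C_d/r}|P|^2\langle\omega\rangle^{-2\eta}\le Cr^{2\eta-d}\sum|c_i|^2\le C\int_{|\omega|\le C_d/r}|P|^2\langle\omega\rangle^{-2\eta}.$$
Thus $U_0\preceq Cr^{-\rho}U_\rho$ on a subspace of dimension at least $j$. ∎

### B. Proofs for Section 3

**Proof of Theorem 1.** Put $F_1=aF+\mathsf DF$. The spectral density of $g$ is $(\lambda+d)\hat\phi+\mathsf D\hat\phi=c_0x^{-2\eta}F_1$.

*Lower bounds.* Let $k_z(t)$ be (A.3) with $a$ replaced by $a_*=\lambda_*-2\kappa-1$. By (A), it is positive definite in $t$ for each $z>0$. The inequality $k_z(t)\le k_z(0)$ gives $a_*F+\mathsf DF\ge0$. Letting $x\to\infty$ yields $a_*\ge0$. Hence $a>0$ and $F_1\ge(\lambda-\lambda_*)F$. Since
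$$f_M=c_0z^{-2\eta}F_1(\beta z)/a,\tag{B.1}$$
Lemma 1 gives $M_\beta\asymp U_0$.

For $\alpha>0$, we have $h(t)^\alpha=\Gamma(\alpha)^{-1}\int_0^\infty e^{-u|t|^\delta}u^{\alpha-1}e^{-u}\,du$. Symmetric $\delta$-stable densities are positive and have tails of order $|\tau|^{-1-\delta}$. Thus $h(t/\gamma)^\alpha$ has spectral density at least $c\langle\tau\rangle^{-1-\delta}$, and $L_\gamma\succeq cV_0$.

Because $|\mathsf DF|\le CF$, we have $1-k_z(t)/k_z(0)\le C|t|^\delta$ near zero, uniformly in $z$ and $\vartheta$. The probability measures with characteristic functions $k_z/k_z(0)$ therefore give mass at least $1/2$ to a fixed bounded interval.

Now $\hat G(z,\cdot)=h^{\lambda-\lambda_*}k_z$ and $k_z(0)\asymp\langle z\rangle^{-2\eta}$. Convolving the two spectral measures shows that $G_\vartheta$ has spectral density at least $c\langle\omega\rangle^{-2\eta}\langle\tau\rangle^{-1-\delta}$. The remaining upper bounds in Point 1 follow from Point 2.

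*Point 2.* The bound (3.1) follows from (B.1), (A.1) and the smoothness of $\hat\phi$.

Regard $h=(1+v/\gamma^\delta)^{-1}$ as a function of $v=|t|^\delta$. The derivative of $\gamma^\delta h^a$ at $v=0$ is $-a$, which does not depend on $\gamma$. Applying Lemma 2 with $X=1$ to this function and its $\gamma$-derivatives, and using (A.4), proves (3.2).

By (A.3) and (B.1), the spatial spectral density of $R_\vartheta$ is $c_0z^{-2\eta}\Phi(|t|^\delta)$, where
$$\Phi(v)=\gamma^\delta h^a\{F(\beta zh)-F_1(\beta z)/a\}.$$
The definition of $F_1$ gives $\Phi'(0)=0$ for all $z$ and $\vartheta$.

For $z\le1$, the function $z^{-2\eta}\Phi$ has uniformly bounded derivatives in $(v,\vartheta)$, and Lemma 2 applies with $X=1$.

For $z>1$, substitute $F=1+F_a+F_o$ into $\Phi$, which is linear in $F$. The constant contributes zero. After $i$ derivatives in $\vartheta$ and $j$ in $v$, the contributions of $F_a$ and $F_o$ are bounded by $Cz^{-2}$ and $C(z^{i+j-p}+z^{i+1-p})$. Apply Lemma 2 with $X=z$ to the term $\gamma^\delta h^aF_o(\beta zh)$, and with $X=1$ to the other terms. This gives (3.3) for $\iota=0,1,2$. Interpolating the bounds for $F_a$ and $F_o$ separately gives the intermediate values of $\iota$.

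*Point 3.* Let $\zeta$ be smooth, zero on $[0,1]$ and one on $[2,\infty)$. Let $\phi_o$ have spectral density $c_0\zeta(x)x^{-2\eta}F_o(x)$. In polar coordinates, $\phi_o(\boldsymbol s)$ is an average, over unit vectors $\boldsymbol e$, of integrals with phases $x(\boldsymbol e\cdot\boldsymbol s\pm1)$. For $|\boldsymbol s|<1$ these phases are nonstationary. Repeated integration by parts, using Lemma 1, shows that $\phi_o$ is smooth there.

Take a smooth radial cutoff $\chi_0$, supported in $|\boldsymbol s|<1$ and equal to one on $|\boldsymbol s|\le1/2$. Put $\phi^\circ=\phi-\phi_o+\chi_0\phi_o$. Then $\phi^\circ=\phi$ for $r\le1/2$. Since $\chi_0\phi_o\in C_c^\infty$, the spectral density of $\phi^\circ$ is smooth and equals $c_0x^{-2\eta}F^\circ(x)$, with $|\mathsf D^j(F^\circ-1)|\le Cx^{-2}$ away from zero.

Repeat the proof of Point 2 with $\phi^\circ$ in place of $\phi$. Take $r_0$ to be the minimum of $\beta h(t/\gamma)/2$ over $\vartheta\in\mathcal B$ and $t\in\mathcal T-\mathcal T$. ∎

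**Proof of Theorem 2.** For Hermitian $E$, put $\|E\|_*=\|\Sigma_0^{-1/2}E\Sigma_0^{-1/2}\|_F$. This is the Hilbert–Schmidt norm of the form $E$ relative to the inner product $\Sigma_0$. It does not increase when we pass to a subdesign or enlarge $\Sigma_0$. Also, $-E'\preceq E\preceq E'$ implies $\|E\|_*\le\|E'\|_*$.

Define $u_n(\rho)^2=\sum_{j\le n}j^{-2\rho/d}$ and $v_m(\nu)^2=\sum_{j\le m}j^{-2\nu}$. By Theorem 1 and Lemma 3, $E=\mathcal O(\rho,\nu)$ implies
$$\|E\|_*\le Cu_n(\rho)v_m(\nu),\qquad|\operatorname{tr}(\Sigma_0^{-1}E)|\le Cu_n(\rho/2)^2v_m(\nu/2)^2.\tag{B.2}$$

*Step 1: two sites and all times.* By denseness, we can choose two sites at a distance $r\in[r_1,r_0)$, with $r_1>0$ fixed. On this subdesign,
$$\Sigma_\theta-\Sigma_0=(\psi M_\beta-\psi_0M_{\beta_0})\otimes L_{\gamma_0}+\psi M_\beta\otimes(L_\gamma-L_{\gamma_0})+(\psi R^\circ_\vartheta-\psi_0R^\circ_{\vartheta_0}).$$
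The last two terms are $|\Delta|\mathcal O(0,\delta)$, so their norm is at most $C|\Delta|v_m(\delta)$. Since $\Sigma_0\preceq CI_2\otimes L_{\gamma_0}$, the first term has norm at least $c\sqrt m\,\|\psi M_\beta-\psi_0M_{\beta_0}\|_F$.

The diagonal entries of the $2\times2$ matrix $\psi M_\beta$ equal $\lambda\psi\beta^{2\kappa+1}/a$. The ratio of its off-diagonal to its diagonal entries is $g(r/\beta)/\lambda$. Substituting $u=rv$ in the definition of $\phi$ and differentiating gives
$$g(r)=c_\phi\int_r^1(u^2-r^2)^\kappa\{a(1-u)+(\mu-1)u\}(1-u)^{\mu-2}\,du.$$
Hence $g'<0$ on $(0,1)$, and $(\log\psi,\log\beta)$ is a Lipschitz function of the two entries. Consequently,
$$\sqrt m\,(|\Delta_\psi|+|\Delta_\beta|)\le C\|Y_\theta\|_F+Cv_m(\delta)|\Delta|.\tag{B.3}$$

*Step 2: many sites and two times.* By the pigeonhole principle, at least $cn$ sites lie in a set of diameter less than $r_0$. Use these sites and two times whose lag $t$ is bounded away from zero. By Point 3 of Theorem 1, on this subdesign
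$$\Sigma_\theta-\Sigma_0=M_{\beta_0}\otimes(\psi L_\gamma-\psi_0L_{\gamma_0})+|\Delta|\mathcal O(2,0).$$
The entries $\psi\gamma^\delta$ and $\psi\gamma^\delta h(t/\gamma)^a$ determine $(\log\psi,\log\gamma)$ in a Lipschitz manner. As in Step 1,
$$\sqrt n\,(|\Delta_\psi|+|\Delta_\gamma|)\le C\|Y_\theta\|_F+Cu_n(2)|\Delta|.\tag{B.4}$$

Divide (B.3) by $\sqrt m$ and (B.4) by $\sqrt n$, and add. Since $v_m(\delta)=o(\sqrt m)$ and $u_n(2)=o(\sqrt n)$, Point 1 follows.

From now on, let $d\le3$ and $\delta>1/2$. Then $u_n(2)$ and $v_m(\delta)$ are bounded. Inserting Point 1 into (B.3) and (B.4) gives
$$\sqrt m|\Delta_\beta|+\sqrt n|\Delta_\gamma|\le C\|Y_\theta\|_F.\tag{B.5}$$

*Step 3: the part that is smooth in the parameters.* Let $G^\circ_\vartheta=M^\circ_\beta\otimes L_\gamma+R^\circ_\vartheta$. Write
$$G_\vartheta-G_{\vartheta_0}=E^\circ+E',\qquad E^\circ=G^\circ_\vartheta-G^\circ_{\vartheta_0}.$$
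The matrix $E'$ vanishes at spatial distances below $r_0$. By Theorem 1, $E^\circ=|\Delta_\beta|\mathcal O(2,0)+|\Delta_\gamma|\mathcal O(0,\delta)$. Hence (B.2) and (B.5) give $\|E^\circ\|_*\le C\|Y_\theta\|_F$ and
$$|\operatorname{tr}(\Sigma_0^{-1}E^\circ)|\le C\|Y_\theta\|_F\Big(\sqrt m\sum_{j\le n}j^{-2/d}+\sqrt n\sum_{j\le m}j^{-\delta}\Big)\le Ck^{-\epsilon}\sqrt N\|Y_\theta\|_F.\tag{B.6}$$
Here we fix $0<\epsilon<\min(1/6,\ \delta-1/2,\ \epsilon_0/d)$.

*Step 4: the part containing the edge of the support.* We use conjugation by modulations, a standard device for studying off-diagonal decay (see Gröchenig and Klotz (2010)).

For $y\in\mathbb R^d$, obtain $E^{[y]}$ from $E$ by multiplying each entry with sites $\boldsymbol s_i,\boldsymbol s_j$ by $e^{iy\cdot(\boldsymbol s_i-\boldsymbol s_j)}$. This is a unitary conjugation, and it shifts the spatial frequency by $y$. The inequality $\langle\omega\pm y\rangle\le\sqrt2\langle\omega\rangle\langle y\rangle$ and the mean value theorem give
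$$U_0^{[y]}\succeq c\langle y\rangle^{-C}U_0,\qquad U_{\epsilon_0}^{[y]}\preceq C\langle y\rangle^CU_{\epsilon_0},\qquad\pm(U_0^{[y]}-U_0)\preceq C\langle y\rangle^CU_1.$$
By Theorem 1 and (3.4), it follows that
$$\Sigma_0^{[y]}\succeq c\langle y\rangle^{-C}\Sigma_0,\qquad\Sigma_0^{[y]}-\Sigma_0=\langle y\rangle^C\mathcal O(\epsilon_0,0).$$

Choose a Schwartz function $\varphi$ with integral one, whose Fourier transform is supported in $|\boldsymbol s|<r_0$. The matrix $\int(\Sigma_0^{-1})^{[y]}\varphi(y)\,dy$ vanishes at spatial distances of at least $r_0$. Its product with $E'$ therefore has trace zero. Since $(\Sigma_0^{-1})^{[y]}=(\Sigma_0^{[y]})^{-1}$, we obtain
$$\operatorname{tr}(\Sigma_0^{-1}E')=\int\operatorname{tr}\big\{(\Sigma_0^{[y]})^{-1}(\Sigma_0^{[y]}-\Sigma_0)\Sigma_0^{-1}E'\big\}\varphi(y)\,dy.$$
The Cauchy–Schwarz inequality and (B.2) now give
$$|\operatorname{tr}(\Sigma_0^{-1}E')|\le Cu_n(\epsilon_0)\sqrt m\,\|E'\|_*\le Ck^{-\epsilon}\sqrt N\,\|E'\|_*.\tag{B.7}$$

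*Step 5: conclusion.* Put $x=\psi/\psi_0-1$, so that $\Sigma_\theta-\Sigma_0=x\Sigma_0+\psi(E^\circ+E')$. This identity gives $\|E'\|_*\le C(\|Y_\theta\|_F+\sqrt N|x|)$. By (B.6) and (B.7),
$$|\operatorname{tr}Y_\theta-Nx|\le Ck^{-\epsilon}\sqrt N\big(\|Y_\theta\|_F+\sqrt N|x|\big).$$
Because $|\operatorname{tr}Y_\theta|\le\sqrt N\|Y_\theta\|_F$, we get $\sqrt N|x|\le C\|Y_\theta\|_F$ for large $k$. Together with (B.5), this proves (3.5) and (3.6). ∎

### C. Proofs for Sections 4 and 5

Let $\xi=\Sigma_0^{-1/2}\boldsymbol Z$, which is standard normal. Put
$$B_\theta=I-(I+Y_\theta)^{-1},\qquad Q(\theta)=\xi^\top B_\theta\xi-\operatorname{tr}B_\theta.$$
The event $N/2\le|\xi|^2\le2N$ has probability at least $1-2e^{-cN}$. By Point 1 of Theorem 1, we can fix $\Theta$ so large that $\hat\theta\in\Theta$ on this event.

If $y_j$ are the eigenvalues of $Y_\theta$, then
$$2\{\ell(\theta)-\ell(\theta_0)\}=Q(\theta)-\sum_j\Big\{\log(1+y_j)-\frac{y_j}{1+y_j}\Big\}\le Q(\theta)-c\|Y_\theta\|_F^2.\tag{C.1}$$
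The inequality holds on $\Theta$, because there $c\le1+y_j\le C$.

**Proof of Theorem 3.** We use the Hanson–Wright inequality (Rudelson and Vershynin (2013)). For symmetric $B$, it states that $|\xi^\top B\xi-\operatorname{tr}B|\le C(\sqrt u\|B\|_F+u\|B\|)$ with probability at least $1-2e^{-u}$.

Apply it, with $u$ a large multiple of $\log N$, on a net of $\Theta$ of mesh $N^{-2/\epsilon_0}$. By (3.4), $Y_\theta$ and $B_\theta$ are $\epsilon_0$-Hölder in operator norm. When $|\xi|^2\le2N$, moving to the nearest net point thus changes $Q$ and $\|Y_\theta\|_F$ by $O(1)$. With probability at least $1-CN^{-2}$, we therefore have
$$|Q(\theta)|\le C\big(\sqrt{\log N}\,\|Y_\theta\|_F+\log N\big)\quad\text{for all }\theta\in\Theta.\tag{C.2}$$

Since $\ell(\hat\theta)\ge\ell(\theta_0)$, (C.1) and (C.2) give
$$\|Y_{\hat\theta}\|_F^2+|Q(\hat\theta)|\le C\log N.$$
Theorem 2 and the Borel–Cantelli lemma now prove Point 1. The bounds on $\hat\beta$ and $\hat\gamma$ in Point 2 follow from (3.5).

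The identity $\hat\psi=\tilde\psi(\hat\vartheta)$ means that $\xi^\top(I+Y_{\hat\theta})^{-1}\xi=N$. Also, $|\operatorname{tr}B_\theta-\operatorname{tr}Y_\theta|\le C\|Y_\theta\|_F^2$. Hence
$$|\xi|^2-N=\operatorname{tr}B_{\hat\theta}+Q(\hat\theta)=\operatorname{tr}Y_{\hat\theta}+O(\log N).$$
By (3.6),
$$N(\hat\psi/\psi_0-1)=|\xi|^2-N+O\big(k^{-\epsilon}\sqrt{N\log N}\big).$$
Finally, $|\xi|^2=N\tilde\psi(\vartheta_0)/\psi_0$ has the $\chi^2_N$ distribution. This proves the rest of Point 2. ∎

**Proof of Theorem 4.** Take $\rho=2$ if $d\ge4$, and $\rho$ slightly above $d/2$ otherwise. Take $\nu=\delta$ if $\delta\le1/2$, and $\nu$ slightly above $1/2$ otherwise. Write $u_n=u_n(\rho)$, $v_m=v_m(\nu)$ and
$$\Lambda=\operatorname{diag}(\Lambda_\psi,\Lambda_\beta,\Lambda_\gamma)=\operatorname{diag}(\sqrt N,\ \sqrt m\,u_n,\ \sqrt n\,v_m).$$

*Step 1: derivative bounds.* For a small $\epsilon_1\in(0,\epsilon_0]$, apply (3.1)–(3.3) with $\iota=1+\epsilon_1$. By the condition on $p$, the first derivatives of $R_\vartheta$ and their Hölder quotients are both $\mathcal O(\rho,\epsilon_1)$ and $\mathcal O(\epsilon_1,\nu)$. Consequently, $\partial_\beta\Sigma_\theta=\mathcal O(\rho,0)$ and $\partial_\gamma\Sigma_\theta=\mathcal O(0,\nu)$, and the same holds for their Hölder quotients. By (B.2), for $i\in\{\psi,\beta,\gamma\}$,
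$$\|\partial_iY_\theta\|\le C,\qquad\|\partial_iY_\theta\|_F\le C\Lambda_i,\qquad\|\partial_iY_\theta-\partial_iY_{\theta'}\|_F\le C\Lambda_i|\theta-\theta'|^{\epsilon_1}.\tag{C.3}$$
The matrices $\partial_iB_\theta=(I+Y_\theta)^{-1}(\partial_iY_\theta)(I+Y_\theta)^{-1}$ obey the same bounds. We also have $\|A_S\|_F\le Cu_n$ and $\|A_T\|_F\le Cv_m$.

*Step 2: $J_S\asymp u_n^2$ and $J_T\asymp v_m^2$.* First let $d\le3$. Then $u_n$ is bounded, so $J_D<\infty$. A single site shows that $J_D>0$. Fisher information increases under inclusion of designs and is continuous in distinct sites. Denseness therefore gives $\frac12\|A_S\|_F^2\to J_D$. Lemma 3 gives $|\operatorname{tr}A_S|\le C\sum_{j\le n}j^{-\rho/d}=o(\sqrt n)$. Thus
$$J_S\to J_D,\qquad n\bar a_S^2\to0\qquad(d\le3).\tag{C.4}$$

Now let $d\ge4$. Since $p>4$, Lemma 1 gives $\mathsf DF_1(x)\sim2(a-2)c_2x^{-2}$, and $a\ne2$ by assumption. By (B.1), for a suitable sign and a large $C_1$,
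$$\pm\partial_\beta M_\beta+C_1U_{2d}\asymp U_2.$$
By Lemma 3, $\pm A_S$ differs, by a matrix of bounded trace norm, from a positive matrix whose $j$th eigenvalue is $\asymp j^{-2/d}$.

The mean of these eigenvalues is $\asymp n^{-2/d}$. For a small $c'>0$, the first $\lfloor c'n\rfloor$ of them exceed twice the mean. Their centered sum of squares is therefore $\asymp u_n^2$. The bounded perturbation is negligible, and so
$$J_S\asymp u_n^2=\sum_{j\le n}j^{-4/d},\qquad n\bar a_S^2\asymp n^{1-4/d}\qquad(d\ge4).\tag{C.5}$$

The temporal argument is the same. For $\delta>1/2$ it gives $J_T\to J_{\mathcal T}\in(0,\infty)$ and $m\bar a_T^2\to0$. For $\delta\le1/2$, expand
$$\partial_\gamma L_\gamma(t)=\delta\gamma^\delta-\tfrac12\delta a(a+1)\gamma^{-\delta}|t|^{2\delta}+|t|^{3\delta}\Phi(|t|^\delta),$$
with $\Phi$ smooth. The spectral density of $-\chi(t)|t|^{2\delta}$ is asymptotic to a positive multiple of $|\tau|^{-1-2\delta}$. By (A.4), so is $\partial_\gamma f_L$. Thus $\partial_\gamma L_\gamma+C_1V_2\asymp V_\delta$, and
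$$J_T\asymp v_m^2=\sum_{j\le m}j^{-2\delta},\qquad m\bar a_T^2\asymp m^{1-2\delta}\qquad(\delta\le1/2).\tag{C.6}$$

*Step 3: the Fisher information $\mathcal I$ at $\theta_0$.* Put $\Sigma_{\rm s}=\psi_0M_{\beta_0}\otimes L_{\gamma_0}$, and define
$$\tilde R=\Sigma_{\rm s}^{-1/2}\psi_0R_{\vartheta_0}\Sigma_{\rm s}^{-1/2},\qquad X_i=\Sigma_{\rm s}^{-1/2}(\partial_i\Sigma_{\theta_0})\Sigma_{\rm s}^{-1/2}.$$
Then $\|(I+\tilde R)^{-1}\|\le C$ and
$$2\mathcal I_{ij}=\operatorname{tr}\{(I+\tilde R)^{-1}X_i(I+\tilde R)^{-1}X_j\}.$$
Let $X^{\rm s}_\psi=I$, $X^{\rm s}_\beta=A_S\otimes I$ and $X^{\rm s}_\gamma=I\otimes A_T$. We claim that
$$\|(I+\tilde R)^{-1}X_i-X_i^{\rm s}\|_F=o(\Lambda_i).$$

For $i=\psi$, the difference is zero. For $i=\beta$, Step 1 gives $\|X_\beta-X^{\rm s}_\beta\|_F\le Cu_nv_m(\epsilon_1)=o(\Lambda_\beta)$, so it remains to bound $\tilde RX_\beta^{\rm s}$.

Put $\tilde V=L_{\gamma_0}^{-1/2}V_{\epsilon_0}L_{\gamma_0}^{-1/2}$. By (3.4), $\tilde R=(I\otimes\tilde V)^{1/2}E(I\otimes\tilde V)^{1/2}$ with $\|E\|\le C$. Since $\|\tilde V\|\le C$, this gives $\tilde R^2\preceq CI\otimes\tilde V$. By Lemma 3,
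$$\|\tilde RX_\beta^{\rm s}\|_F^2\le C\|A_S\|_F^2\operatorname{tr}\tilde V=o(mu_n^2).$$
The case $i=\gamma$ is symmetric, and the claim follows.

The matrices $I$, $(A_S-\bar a_SI)\otimes I$ and $I\otimes(A_T-\bar a_TI)$ are orthogonal for the trace inner product. Hence, uniformly in $\Delta$,
$$\Delta^\top\mathcal I\Delta=\frac N2(\Delta_\psi+\bar a_S\Delta_\beta+\bar a_T\Delta_\gamma)^2+mJ_S\Delta_\beta^2+nJ_T\Delta_\gamma^2+o(|\Lambda\Delta|^2).\tag{C.7}$$
Step 2 gives $n\bar a_S^2\le CJ_S$ and $m\bar a_T^2\le CJ_T$. It follows that $\Lambda^{-1}\mathcal I\Lambda^{-1}\asymp I_3$.

*Step 4: expansion of the likelihood.* For each finite $r$, the $L^r$ norm of $\xi^\top E\xi-\operatorname{tr}E$ is at most $C_r\|E\|_F$. By (C.3) and Kolmogorov's continuity criterion, the $C^{\epsilon_1/2}(\Theta)$ norms of $\partial_iQ/\Lambda_i$ are bounded in probability.

The sum in (C.1) equals $\frac12\|Y_\theta\|_F^2\{1+O(\|Y_\theta\|)\}$. By (C.3), $\|Y_\theta\|\le C|\Delta|$ and $\|Y_\theta-\sum_i\Delta_i\partial_iY_{\theta_0}\|_F\le C|\Delta|^{\epsilon_1}|\Lambda\Delta|$. Writing $\mathcal S=\nabla Q(\theta_0)/2$ for the score, we obtain, uniformly on $\Theta$,
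$$\ell(\theta)-\ell(\theta_0)=\Delta^\top\mathcal S-\tfrac12\Delta^\top\mathcal I\Delta+O_P(1)\,|\Delta|^{\epsilon_1/2}\big(|\Lambda\Delta|+|\Lambda\Delta|^2\big).\tag{C.8}$$

We next show that $\Lambda\hat\Delta=O_P(1)$. If $d\le3$ and $\delta>1/2$, then (C.1) and (3.5) give $0\le O_P(1)|\Lambda\hat\Delta|-c|\Lambda\hat\Delta|^2$, which suffices. Otherwise, Theorem 3 gives $\hat\Delta\to0$, and the claim follows from (C.8), Step 3 and $\Lambda^{-1}\mathcal S=O_P(1)$.

The point $\theta_0+\mathcal I^{-1}\mathcal S$ lies in $\Theta$ with probability tending to one. Comparing (C.8) there and at $\hat\theta$ gives
$$\Lambda(\hat\Delta-\mathcal I^{-1}\mathcal S)=o_P(1).$$

For unit vectors $x$, the variable $x^\top\Lambda^{-1}\mathcal S$ is a centered Gaussian quadratic form. Its variance is bounded above and below, and its matrix has operator norm $O(k^{-1/2})$. Lyapunov's theorem and the Cramér–Wold device give $\mathcal I^{-1/2}\mathcal S\to\mathcal N(0,I_3)$. Together with (C.7), this proves (4.1).

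Point 1 follows from (C.4) and its temporal analogue. The formula for $w_N$ follows from (4.1). By (C.4) and (C.5), $n\bar a_S^2/J_S$ tends to zero for $d\le4$ and is $\asymp1$ for $d\ge5$. Likewise, by Step 2, $m\bar a_T^2/J_T$ tends to zero for $\delta\ge1/2$ and is $\asymp1$ for $\delta<1/2$. This proves Point 2. ∎

**Proof of Theorem 5.** Enlarge $\mathcal B$ if necessary so that it contains $\vartheta$, and take $\theta=(\log\psi_0,\vartheta)$. By (3.2) and (3.4), $\Sigma_\theta-\Sigma_0=\mathcal O(0,\delta)+\mathcal O(\epsilon_0,0)$. Thus $\|B_\theta\|_F\le C\|Y_\theta\|_F=o(\sqrt N)$ by (B.2). We have
$$N\tilde\psi(\vartheta)/\psi_0=|\xi|^2-\operatorname{tr}B_\theta-Q(\theta),\qquad-\operatorname{tr}B_\theta=\sqrt N\,b_N(\vartheta,\vartheta_0).$$
Here $|\operatorname{tr}B_\theta|\le\sqrt N\|B_\theta\|_F=o(N)$. Strong consistency follows from (C.2), the concentration of $|\xi|^2$ and the Borel–Cantelli lemma. The limit law follows from $\operatorname{Var}Q(\theta)=2\|B_\theta\|_F^2=o(N)$.

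For Point 2,
$$\sqrt N\{b_N(\vartheta,\vartheta_0)+b_N(\vartheta_0,\vartheta)\}=\sum_j\Big(\frac1{1+y_j}+y_j-1\Big)=\sum_j\frac{y_j^2}{1+y_j}\ge c\|Y_\theta\|_F^2.$$
Now apply (3.5). ∎

## References

Anderes, E. (2010). On the consistent separation of scale and variance for Gaussian random fields. *Ann. Statist.* **38**, 870–893.

Bevilacqua, M., Faouzi, T., Furrer, R. and Porcu, E. (2019). Estimation and prediction using generalized Wendland covariance functions under fixed domain asymptotics. *Ann. Statist.* **47**, 828–856.

Castruccio, S. (2026). Efficient estimation for Gaussian fields under infill asymptotics: a unified theory. arXiv:2612.19977.

Faouzi, T., Furrer, R. and Porcu, E. (2023). Compatibility of space-time kernels with full, dynamical, or compact support. arXiv:2306.06829.

Faouzi, T., Porcu, E. and Bevilacqua, M. (2022). Space-time estimation and prediction under fixed-domain asymptotics with compactly supported covariance functions. *Statist. Sinica* **32**, 1187–1203.

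Fields, J. L. and Ismail, M. E. H. (1975). On the positivity of some ${}_1F_2$'s. *SIAM J. Math. Anal.* **6**, 551–559.

Gneiting, T., Konis, K. and Richards, D. (2001). Experimental approaches to Kuttner's problem. *Experiment. Math.* **10**, 117–124.

Gröchenig, K. and Klotz, A. (2010). Noncommutative approximation: inverse-closed subalgebras and off-diagonal decay of matrices. *Constr. Approx.* **32**, 429–466.

Ip, R. H. and Li, W. (2017). On some Matérn covariance functions for spatio-temporal random fields. *Statist. Sinica* **27**, 805–822.

Kaufman, C. G. and Shaby, B. A. (2013). The role of the range parameter for estimation and prediction in geostatistics. *Biometrika* **100**, 473–484.

Komornik, V. and Loreti, P. (2005). *Fourier Series in Control Theory.* Springer, New York.

Leonenko, N., Maini, L., Nourdin, I. and Pistolato, F. (2026). Limit theorems for anisotropic functionals of stationary Gaussian fields with Gneiting covariance function. arXiv:2603.07188.

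Loh, W.-L. (2005). Fixed-domain asymptotics for a subclass of Matérn-type Gaussian random fields. *Ann. Statist.* **33**, 2344–2394.

Olver, F. W. J. (1974). *Asymptotics and Special Functions.* Academic Press, New York.

Porcu, E., Bevilacqua, M. and Genton, M. G. (2020). Nonseparable, space-time covariance functions with dynamical compact supports. *Statist. Sinica* **30**, 719–739.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18**, no. 82.

Simas, A. B. and Wallin, J. (2026). Local asymptotic normality for spectral-tail likelihoods under fixed-domain sampling. arXiv:2610.09105.

van der Vaart, A. (1996). Maximum likelihood estimation under a spatial sampling scheme. *Ann. Statist.* **24**, 2049–2057.

Wang, D. and Loh, W.-L. (2011). On fixed-domain asymptotics and covariance tapering in Gaussian random field models. *Electron. J. Stat.* **5**, 238–269.

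Ying, Z. (1993). Maximum likelihood estimation of parameters under a spatial sampling scheme. *Ann. Statist.* **21**, 1567–1590.

Zhang, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. *J. Amer. Statist. Assoc.* **99**, 250–261.
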